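# A classification of additive existence criteria for continuous equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We call an existence criterion for equilibrium problems additive if the class of problems it covers contains the linear ones and is closed under sums and affine substitutions. We determine all maximal additive criteria for continuous bifunctions that vanish on the diagonal, on finite dimensional compact convex sets. They are in one-to-one correspondence with the probability measures on $[0,1]$, and every additive criterion is contained in one of them. The point mass at $0$ gives the diagonally convex form of the Ky Fan inequality, and the point mass at $1$ gives cyclic antimonotonicity. Every other measure gives a criterion comparable with neither, based on averaged difference quotients of a potential. For continuously differentiable data on convex bodies the conditions become explicit. In that setting we identify the monotone problems and the noncooperative games that remain solvable under all affine couplings and linear perturbations.

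**Keywords** Equilibrium problem · Ky Fan inequality · Cyclic antimonotonicity · Maximal existence criterion · Markov chain

## 1 Introduction

The existence theory for equilibrium problems draws on two quite different arguments. The first is topological. It goes back to Fan (1972) and needs some convexity in the second variable of the bifunction, for instance the diagonal convexity of Zhou and Chen (1988). The second finds a solution by minimizing a potential. It needs no convexity and applies to cyclically antimonotone bifunctions (Castellani and Giuli 2016).

Many further sufficient conditions have been proposed, among them those of Khanh and Quan (2019) and Cotrina and Svensson (2021). Balaj et al. (2023) place the two classical arguments side by side and add another set of hypotheses, built on their finite solvability property. Their discussion raises the question of how many essentially different criteria there can be.

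The question needs some structure, since the class of all solvable problems is itself a criterion. Diagonal convexity and cyclic antimonotonicity share a feature that makes them usable in modelling: they can be checked term by term. They survive when bifunctions are added, when variables are tied together by affine maps, and when linear costs are introduced. We call criteria with this feature additive.

We classify additive criteria for continuous bifunctions that vanish on the diagonal, on compact convex subsets of Euclidean spaces. The main result, Theorem 7, gives the following alternative. Either every problem covered by the criterion is diagonally convex, or there is one probability measure $\rho$ on $[0,1]$ such that every bifunction $f$ covered by it satisfies

$$f(x,y)\ \ge\ \int_{[0,1]}\frac{\psi(x+t(y-x))-\psi(x)}{t}\,\rho(dt)-\varepsilon$$

for each $\varepsilon>0$ and a suitable polynomial $\psi$, depending on $f$ and $\varepsilon$. At $t=0$ the quotient is read as a derivative. Each $\rho\ne\delta_0$ defines a different additive criterion. None of these, nor diagonal convexity, can be weakened without losing additivity.

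The closest precedents that we know concern particular families of finite games. Harks and Klimm (2012) characterize the cost functions that guarantee pure equilibria in weighted congestion games, and Gopalakrishnan et al. (2014) prove that a potential is necessary for such a guarantee in cost sharing games. We are not aware of a comparable result for general bifunctions.

The proof attaches a stationary Markov chain to a criterion and obtains $\rho$ from its hitting probabilities. Several ideas are borrowed. Separation on a universal instance is used in valued constraint satisfaction (Kolmogorov et al. 2015). The averaging operators and moment formulas below have counterparts for regenerative compositions (Gnedin and Pitman 2005) and for coalescents with multiple collisions (Pitman 1999). The balanced measures in the proof of Theorem 5 are the occupation measures of ergodic control (Stockbridge 1990).

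Section 2 fixes the notation and proves two lemmas on Markov chains. Section 3 contains the classification. Section 4 applies it to coupled problems, monotone bifunctions and games.

## 2 Preliminaries

Throughout, a *problem* is a pair $(X,f)$, where $X$ is a nonempty compact convex subset of some $\mathbb R^d$ and $f:X\times X\to\mathbb R$ is continuous with $f(x,x)=0$ for all $x\in X$. It is *solvable* if

$$\text{there exists } x_0\in X \text{ such that } f(x_0,y)\ge0,\ \forall y\in X. \tag{EP}$$

We often omit $X$. By compactness, a uniform limit of solvable problems on a fixed set is solvable.

A *convex body* is a compact convex set with nonempty interior. On a convex body, $C^k(X)$ is the Banach space of functions whose derivatives up to order $k$ exist in the interior and extend continuously to $X$. Polynomials are dense in $C^1(X)$.

A problem is *diagonally convex* (0-diagonally convex in Zhou and Chen 1988) if

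$$\sum_j\lambda_jf(x,y_j)\ge0\quad\text{for every convex combination } x=\sum_j\lambda_jy_j \text{ of points of } X. \tag{1}$$

It is *cyclically antimonotone* if

$$f(x_0,x_1)+f(x_1,x_2)+\dots+f(x_m,x_0)\ge0\quad\text{for all } m \text{ and all } x_0,\dots,x_m\in X. \tag{2}$$

Condition (1) implies solvability by the KKM lemma. Condition (2) also implies solvability (Castellani and Giuli 2016).

For a $C^1$ function $\psi$, a number $t\in(0,1]$ and a Borel probability measure $\rho$ on $[0,1]$, put

$$L_t\psi(x,y)=\frac{\psi(x+t(y-x))-\psi(x)}{t},\qquad L_0\psi(x,y)=\langle\nabla\psi(x),y-x\rangle,\qquad L_\rho\psi=\int L_t\psi\,\rho(dt).$$

The function $L_t\psi(x,y)$ is continuous in $(t,x,y)$ and bounded by $\|\nabla\psi\|_\infty\operatorname{diam}X$. Two properties will be used repeatedly:

- (L1) if $x$ minimizes $\psi$ on $X$, then $L_\rho\psi(x,y)\ge0$ for all $y\in X$;
- (L2) if $T$ is affine, then $L_\rho(\psi\circ T)(x,y)=L_\rho\psi(Tx,Ty)$.

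The first lemma follows by separating $\mathcal F$ from the open cone of negative functions.

**Lemma 1** *Let $K$ be a compact metric space and let $\mathcal F\subseteq C(K)$ be convex, with $\max\Phi\ge0$ for every $\Phi\in\mathcal F$. Then some probability measure $\mu$ on $K$ satisfies $\int\Phi\,d\mu\ge0$ for all $\Phi\in\mathcal F$. In particular, if $\mathcal F=g+V$ for a linear subspace $V$, then $\mu$ annihilates $V$ and $\int g\,d\mu\ge0$.*

**Lemma 2** (Lumer and Phillips 1961) *Let $A$ be a densely defined linear operator on a Banach space, with $\|\lambda u\|\le\|\lambda u-Au\|$ for all $\lambda>0$ and all $u$ in its domain. If $\lambda-A$ has dense range for one $\lambda>0$, then it has dense range for every $\lambda>0$.*

We turn to Markov chains. Let $P$ be a Markov kernel on a standard Borel space $\Omega$ with invariant probability $\mu$, and let $(\omega_n)_{n\in\mathbb Z}$ be the stationary chain. For a path with a given starting point, a *visit* always means a visit at a positive time. Let $G(a,b)$ be the probability that a path started at $a$ visits $b$. For a Borel set $E$, let $P_E(a,\cdot)$ be the possibly defective law of the first visited state in $E$.

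We use two standard facts (see Revuz 1984). First, $P_E(a,E)=1$ for almost every $a\in E$, and $P_E$ preserves $\mu|_E$. Second, every shift-invariant event agrees almost surely with an event of the form $\{\omega_0\in B\}$.

Call $P$ *acyclic* if $G(a,a)=0$ for every $a$. In that case, almost surely, a path never repeats a state and $G(\omega_m,\omega_n)=0$ for $m\ge n$.

Consider two independent paths of an acyclic kernel, the first started at $a$. Almost surely their common states lie in the countable set $\{b:G(a,b)>0\}$. Both paths visit them in the same order, because $G(b,b')G(b',b)\le G(b,b)=0$. Hence finitely many independent paths that have a common state have a *first common state* $\zeta$. The event that they reach $\zeta$ at prescribed times is determined, up to a null set, by the paths up to those times. Therefore:

- (M) given the paths up to $\zeta$, their continuations are independent paths started at $\zeta$.

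**Lemma 3** *If $P$ is acyclic, then $\theta_l=\lim_{n\to\infty}G(\omega_{-n},\omega_l)$ exists almost surely for every $l\in\mathbb Z$.*

*Proof* By stationarity we may take $l=0$. Since $G(a,\cdot)$ is positive at only countably many points, the Markov property shows that, almost surely, $G(\omega_{-n},\omega_0)>0$ implies $G(\omega_{-j},\omega_0)>0$ for $0<j<n$. Thus the limit is zero outside the event
$$H=\{G(\omega_{-n},\omega_0)>0\text{ for all }n\ge1\}.$$

For $0<\lambda<1$ let $G_\lambda(a,b)=\sum_{n\ge0}\lambda^nP^n(a,\{b\})$. Then $G_\lambda(b,b)=1$, and for $a\ne b$ we have $G_\lambda(a,b)\uparrow G(a,b)$ as $\lambda\uparrow1$.

Fix $a,b$ with $G(a,b)>0$, and let $\tau$ be the hitting time of $b$. Reweight the law of the path from $a$ by $\lambda^\tau1_{\{\tau<\infty\}}/G_\lambda(a,b)$. Until it reaches $b$, the reweighted path has the Doob-transformed kernel
$$\lambda P(u,dv)\,\frac{G_\lambda(v,b)}{G_\lambda(u,b)}.$$
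Consequently $1/G_\lambda(\omega_{j\wedge\tau},b)$ is a positive supermartingale. By the inequality of Dubins (see Neveu 1975), for $0<\alpha<\beta$ it passes at least $k$ times from below $\alpha$ to above $\beta$ with probability at most $(\alpha/\beta)^k$.

Multiply this bound by $G_\lambda(a,b)$, sum over $b$, and integrate in $a$. Let $D_n$ be the event that the sequence $1/G_\lambda(\omega_j,\omega_0)$, $-n\le j<0$, makes at least $k$ such passages. Stationarity gives
$$\sum_{n\ge1}\lambda^n\Pr(H\cap D_n)\le\frac{(\alpha/\beta)^k}{1-\lambda}.$$
The events $D_n$ increase, so $\lambda^N\Pr(H\cap D_N)\le(\alpha/\beta)^k$. Let $\lambda\uparrow1$, then $N\to\infty$, and finally $k\to\infty$. Almost surely on $H$, the sequence $1/G(\omega_{-n},\omega_0)$ crosses each interval with positive rational endpoints only finitely often. It therefore converges in $[1,\infty]$. □

Let $\rho_a$ be the conditional law of $\theta_0$ given $\omega_0=a$. Fix a refining sequence $(\mathcal P_n)$ of finite Borel partitions of $\Omega$ that separates points. Given a Borel set $B$ and $a\in B$, let $E_n(a)$ be the intersection of $B$ with the cell of $\mathcal P_n$ containing $a$, and put
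$$Q_n(a,\cdot)=P_{E_n(a)}(a,\cdot).$$
Each $Q_n$ preserves $\mu|_B$.

**Lemma 4** *Let $P$ be acyclic and let $B\subseteq\Omega$ be Borel.*

(i) *If $\rho_a=\delta_0$ for almost every $a\in B$, then $\int_B\sum_bQ_n(a,\{b\})^2\,\mu(da)\to0$.*

(ii) *If $\rho_a\ne\delta_0$ for almost every $a\in\Omega$, then for every compact convex $X\subseteq\mathbb R^d$ and every polynomial $\psi$,*
$$\sup_{y:B\to X\ \mathrm{Borel}}\ \Big|\int_BL_{\rho_a}\psi\big(Q_ny(a),y(a)\big)\,\mu(da)\Big|\longrightarrow0 .$$

*Proof* (i) Let $\tau_n$ and $\sigma_n$ be the forward and backward return times to $E_n(\omega_0)$. The integral is at most
$$\mathbb E\big[1_B(\omega_0)G(\omega_0,\omega_{\tau_n})\big]=\mathbb E\big[1_B(\omega_0)G(\omega_{-\sigma_n},\omega_0)\big].$$
The equality follows from stationarity, applied to each value of the return time. States do not repeat, so $\sigma_n\to\infty$. The right side therefore tends to $\mathbb E[1_B(\omega_0)\theta_0]=0$.

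(ii) *Step 1: independent paths meet.* On the invariant event where the ergodic average of $(\theta_l)$ vanishes we have $\theta_0=0$. This event has the form $\{\omega_0\in B'\}$, so it is null by hypothesis. Thus the ergodic average of $(\theta_l^s)$ is almost surely positive for every integer $s\ge1$.

A *companion from $\omega_i$* is a path started at $\omega_i$ and run independently, given the whole stationary path $\omega$. Take independent companions from $\omega_{i_1},\dots,\omega_{i_s}$, and an interval $I$ of $M$ integers, all larger than $i_1,\dots,i_s$. Let $V$ count the $l\in I$ for which all the companions visit $\omega_l$. By acyclicity,
$$\mathbb E[V\mid\omega]=\sum_{l\in I}\prod_qG(\omega_{i_q},\omega_l),\qquad \mathbb E[V(V-1)\mid\omega]=2\sum_{\substack{k,l\in I\\ k<l}}G(\omega_k,\omega_l)^s\prod_qG(\omega_{i_q},\omega_k).$$
By Lemma 3, $\mathbb E|G(\omega_k,\omega_l)-\theta_l|\to0$ as $l-k\to\infty$. With $S=\sum_{l\in I}\theta_l^s$, it follows that $\mathbb E(V-S)^2=o(M^2)$, uniformly in the starting indices and in the position of $I$. For $\gamma>0$,
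$$\Pr(V=0)\le\Pr(S\le\gamma M)+\frac{\mathbb E(V-S)^2}{\gamma^2M^2}.$$
Hence, with the same uniformity,
$$\Pr(V=0)\le\varepsilon_s(M),\qquad \varepsilon_s(M)\to0\ \text{ as } M\to\infty. \tag{3}$$

For $a\in B$, let $\Delta_n(a,b)$ be the total variation norm of $P_{E_n(a)}(a,\cdot)-P_{E_n(a)}(b,\cdot)$. By (3), companions from $\omega_0$ and from $\omega_k$, $k\ge0$, almost surely have a common state. Neither visits $\omega_0$. So for large $n$ neither visits $E_n(\omega_0)$ up to and including their first common state. Property (M) now gives
$$\Delta_n(\omega_0,\omega_k)\to0\quad\text{almost surely on }\{\omega_0\in B\}. \tag{4}$$

*Step 2: an occupation formula.* Fix $r\ge2$ and put $\mu_r(da)=\big(\int t^{r-1}\rho_a(dt)\big)\mu(da)$, so that $\mu_r\le\mu$. Start $r$ independent paths $\omega^1,\dots,\omega^r$ from the same point. Let $\mathbb E_r$ denote integration when that point has distribution $\mu_r$.

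Let $N_i$ be the time at which path $i$ reaches the first common state $\zeta$, with $N_i=\infty$ if there is none. For nonempty $J\subseteq\{1,\dots,r\}$ put
$$\mathcal E_J=\bigcap_{i\in J}\{\omega^i_k:1\le k\le N_i\}.$$
We claim that, for bounded Borel $F$,
$$\mathbb E_r\sum_{b\in\mathcal E_J}F(b)=\mathbb E\big[\theta_0^{|J|-1}F(\omega_0)\big], \tag{5}$$
where $0^0=1$.

We may assume $F\ge0$ and, by symmetry, $1\in J$. Start companions labelled $2,\dots,r$ from $\omega_{-n}$, where $n>M$. Integrate $F(\omega_0)$ over the event that those labelled by $J\setminus\{1\}$ visit $\omega_0$. The result is $\mathbb E[G(\omega_{-n},\omega_0)^{|J|-1}F(\omega_0)]$, which tends to the right side of (5).

Split this event according to the least $k\in\{1,\dots,M\}$ such that all the companions visit $\omega_{-k}$. By (3), the case in which there is no such $k$ contributes at most $\|F\|_\infty\varepsilon_{r-1}(M)$. By the strong Markov property, the value $k$ contributes
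$$\mathbb E\big[G(\omega_{-n},\omega_{-k})^{r-1}\,\kappa_k\,F(\omega_0)\big].$$
Here $\kappa_k$ is the conditional probability, for $r-1$ companions from $\omega_{-k}$, that none of $\omega_{-k+1},\dots,\omega_{-1}$ is visited by all of them and that those labelled by $J\setminus\{1\}$ visit $\omega_0$.

As $n\to\infty$, the first factor tends to $\theta_{-k}^{r-1}$, which depends only on the path up to time $-k$. By stationarity and the Markov property, the contribution tends to
$$\mathbb E_r\big[F(\omega^1_k);\ \omega^1_k\in\mathcal E_J\big].$$
Summing over $k$ and letting $M\to\infty$ proves (5).

Taking $J=\{i\}$ and $F=1$ gives $\mathbb E_rN_i=1$, so $\zeta$ exists almost everywhere. Taking $J=\{1,\dots,r\}$ shows that $\zeta$ has distribution $\mu_r$.

*Step 3: moments.* Let $y:B\to[-1,1]$ be Borel. For each of the finitely many sets $E=E_n(a)$, put $x_E=P_Ey$. Let $Y_{E,i}$ be the value of $y$ at the first visit of path $i$ to $E$ if that visit occurs by time $N_i$, and let $Y_{E,i}=x_E(\zeta)$ otherwise. By (M), the expectation of $\prod_iY_{E,i}$ from the starting point $a$ is $x_E(a)^r$, for $\mu_r$-almost every $a$. Both the starting point and $\zeta$ have distribution $\mu_r$, so
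$$\mathbb E_r\sum_E\Big(\prod_{i=1}^rY_{E,i}-x_E(\zeta)^r\Big)=0. \tag{6}$$

Let $\mathcal E=\bigcup_i\mathcal E_{\{i\}}$. A set $E$ disjoint from $\mathcal E$ contributes zero. If $E\cap\mathcal E=\{b\}$, its contribution is
$$\sum_{J:\ b\in\mathcal E_J}\big(y(b)-x_E(\zeta)\big)^{|J|}x_E(\zeta)^{r-|J|},$$
and $|x_E(\zeta)-Q_ny(b)|\le\Delta_n(b,\zeta)$.

Put $F_j=1_B\,(y-Q_ny)^j(Q_ny)^{r-j}$. The integrand in (6) then differs from $\sum_J\sum_{b\in\mathcal E_J}F_{|J|}(b)$ by at most
$$C_r|\mathcal E|\,1_{\{\mathcal P_n\text{ does not separate }\mathcal E\}}+C_r\sum_{b\in\mathcal E\cap B}\Delta_n(b,\zeta),$$
where $C_r$ depends only on $r$. This bound does not involve $y$. It tends to zero almost everywhere, by (4) and $\mu_r\le\mu$. It is also dominated by a multiple of the integrable variable $\sum_iN_i$. Thus (5) and (6) give, uniformly in $y$,
$$\sum_{j=1}^r\binom rj\,\mathbb E\big[\theta_0^{j-1}F_j(\omega_0)\big]\longrightarrow0 .$$
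For $\psi(x)=x^r$ on the real line,
$$L_t\psi(x,y)=\sum_{j=1}^r\binom rjt^{j-1}(y-x)^jx^{r-j}. \tag{7}$$
By (L2), this proves (ii) for the $r$-th power of any linear form. For $r=1$ the integral in (ii) vanishes because $Q_n$ preserves $\mu|_B$. Constants and powers of linear forms span the polynomials. □

## 3 Equilibrium problems

We identify a criterion with the class of problems that satisfy its hypotheses.

**Definition 1** A class $\mathcal C$ of problems is an *additive criterion* if:

- (a) every member of $\mathcal C$ is solvable;
- (b) $(X,f),(X,g)\in\mathcal C$ implies $(X,f+g)\in\mathcal C$;
- (c) if $(X,f)\in\mathcal C$ and $T:Z\to X$ is an affine map on a nonempty finite dimensional compact convex set, then the problem $f(Tz,Tz')$ on $Z$ belongs to $\mathcal C$;
- (d) $\mathcal C$ contains the linear problems $\langle c,y-x\rangle$.

**Definition 2** Let $\mathcal K_{\delta_0}$ be the class of diagonally convex problems. For a probability measure $\rho\ne\delta_0$ on $[0,1]$, let $\mathcal K_\rho$ be the class of problems $(X,f)$ such that for every $\varepsilon>0$ some polynomial $\psi$ satisfies
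$$f\ge L_\rho\psi-\varepsilon\quad\text{on }X\times X.$$

Each $\mathcal K_\rho$ is an additive criterion, and it contains $L_\rho\psi$ for every polynomial $\psi$. For $\rho=\delta_0$ this follows from (1). For $\rho\ne\delta_0$, properties (b)–(d) follow from linearity and (L2). For (a), a minimizer $x$ of $\psi$ satisfies $f(x,\cdot)\ge-\varepsilon$ by (L1), and a cluster point of such minimizers as $\varepsilon\to0$ is a solution.

The first example shows that these classes reach beyond the classical conditions.

**Example 1** Let $X=[-3,3]$, $\psi(x)=(x^2-1)^2$ and
$$f(x,y)=2\Big[\psi\Big(\frac{x+y}2\Big)-\psi(x)\Big].$$
Then $f\in\mathcal K_{\delta_{1/2}}$. Since $f(0,\pm2)=-2$, it is neither diagonally convex nor quasiconvex in $y$. Since $f(3,-3)=f(-3,3)=-126$, it is not cyclically antimonotone and $-f$ is not pseudomonotone.

Criteria that depend only on the sign of $f$ can cover problems that no additive criterion contains.

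**Example 2** The bifunction $f(x,y)=\sin(y-x)$ on $[0,1]$ has the sign of $y-x$ and satisfies the hypotheses of Theorem 5 in Balaj et al. (2023). However, $f(x,y)-0.9(y-x)$ is not solvable. It is negative at $(0,1)$, and at $(x,x-s)$ for every $x>0$ and small $s>0$.

The first ingredient of the classification is a test for membership in $\mathcal K_\rho$.

**Theorem 5** *Let $\rho\ne\delta_0$. A problem $(X,f)$ belongs to $\mathcal K_\rho$ if and only if $f+L_\rho\psi$ is solvable for every polynomial $\psi$.*

*Proof* Necessity follows from the additivity of $\mathcal K_\rho$. For sufficiency write $L=L_\rho$. By approximation, $f+L\psi$ is solvable for every $C^1$ function $\psi$. Suppose that $f\notin\mathcal K_\rho$.

After an affine change of coordinates, $X$ is a convex body in $\mathbb R^d$ and $3W\subseteq X$ for an open ball $W$ centred at $0$. Fix $t_0>0$ with $\rho([t_0,1])>0$. Let $\nu$ be the uniform probability on $X$.

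*Step 1: a smooth balanced measure.* Call a probability $\pi$ on $X\times X$ *balanced* if $\int L\psi\,d\pi=0$ for all $\psi\in C^1(X)$. Mixtures of balanced measures are balanced. By (L2), so are their images under $(x,y)\mapsto(Tx,Ty)$ for affine $T:X\to X$.

For some $\varepsilon_0>0$ we have $\max(L\psi-f-\varepsilon_0)\ge0$ for all polynomials $\psi$. Lemma 1 gives a balanced $\pi$ with $\int f\,d\pi<0$. After a homothety of ratio close to $1$, its support lies in the interior of $X\times X$.

By (L1) and Lemma 1, there is also a probability $m$ on $X$ such that $m\otimes\nu$ is balanced. We show that $m$ has full support. Take $t_1>0$ in the support of $\rho$. Suppose that $(1-t_1)x+t_1y\notin\operatorname{supp}m$ for some $x\in\operatorname{supp}m$ and $y\in X$. A smooth $\psi\ge0$ that is positive at this point and vanishes near $\operatorname{supp}m$ would have $\int L\psi\,d(m\otimes\nu)>0$. Hence $(1-t_1)\operatorname{supp}m+t_1X\subseteq\operatorname{supp}m$, and iteration gives $\operatorname{supp}m=X$.

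Let $(x',y')$ have law $\pi'=(1-\eta)\pi+\eta\,m\otimes\nu$. Independently, let $w$ have a density $\chi\in C^\infty(\mathbb R^d)$ with $\{\chi>0\}=W$. Put $T_wx=(1-\varepsilon)x+\varepsilon w$, and let $\pi_1$ be the law of $(T_wx',T_wy')$. This measure is balanced. Fix $\eta>0$ and $0<\varepsilon<\min\{t_0,1/2\}$ so small that
$$c:=\int f\,d\pi_1<0.$$
If $\chi_\varepsilon$ is the density of $\varepsilon w$, then $\pi_1(dx,dy)=dx\,k(x,dy)$, where
$$k(x,\cdot)=\int\chi_\varepsilon\big(x-(1-\varepsilon)x'\big)\,\delta_{x+(1-\varepsilon)(y'-x')}\ \pi'(dx',dy').$$

The density $q(x)=k(x,X)$ is smooth. The part $q_0$ of $q$ that comes from $\eta\,m\otimes\nu$ is positive exactly on $U=(1-\varepsilon)X+\varepsilon W$. The other part has compact support in $U$. Hence $\{q>0\}=U$, and $q$ is at most a constant multiple of $q_0$.

For $w\in W$ we have $T_wX\supseteq W$, so the image of $\nu$ under $T_w$ dominates $\nu|_W$. It follows that $k(x,\cdot)\ge q_0(x)\,\nu|_W$. Thus there is $\eta_1>0$ such that, for all $\delta>0$ and $x\in X$,
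$$h_\delta(x,\cdot):=\frac{k(x,\cdot)+\delta\nu}{q(x)+\delta}\ \ge\ \eta_1\,\nu|_W. \tag{8}$$

*Step 2: a resolvent.* For $\psi\in C^2(X)$ put
$$A_\delta\psi(x)=\int L\psi(x,y)\,h_\delta(x,dy).$$
By (L1), applied to $\pm\psi$, this operator on $C(X)$ satisfies the inequality of Lemma 2. We claim that $\lambda-A_\delta$ has dense range for every $\lambda>0$. In this step, constants may depend on $\delta$.

The definition of $h_\delta$ gives a representation
$$H_t\psi(x):=\int\psi(x+t(y-x))\,h_\delta(x,dy)=\int b(x,\xi)\,\psi(T_{t,\xi}x)\,\Xi(d\xi).$$
Here $\Xi$ is a finite measure, $b\ge0$ has uniformly bounded $x$-derivatives up to order two, and $\int b\,d\Xi=1$. Each $T_{t,\xi}$ is a translation or a homothety of ratio $1-t$. It maps a relative neighbourhood of the support of $b(\cdot,\xi)$ into $X$, and it moves points by at most $t\operatorname{diam}X$.

Let $\|\psi\|_2=\max_{i\le2}\|D^i\psi\|_\infty$, and differentiate the representation $i\le2$ times. The term in which $b$ is not differentiated is bounded by $\|\psi\|_2$. In a term containing $D^lb$ with $l\ge1$, we may subtract $D^{i-l}\psi(x)$ from $D^{i-l}(\psi\circ T_{t,\xi})(x)$, because $\int D^lb\,d\Xi=0$. Such terms are therefore $O(t\|\psi\|_2)$. Thus $\|H_t\psi\|_2\le(1+Ct)\|\psi\|_2$.

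Let $\rho_n$ be the image of $\rho$ under $t\mapsto\max\{t,1/n\}$. Put $\kappa_n=\int t^{-1}\rho_n(dt)$ and $S_n=\int t^{-1}H_t\,\rho_n(dt)$. The norm of $S_n$ on $C^2(X)$ is at most $\kappa_n+C$. For $\lambda>C$ and $g\in C^2(X)$, a Neumann series solves
$$(\lambda+\kappa_n-S_n)\psi_n=g,\qquad\|\psi_n\|_2\le\frac{\|g\|_2}{\lambda-C}.$$
Moreover,
$$\|(A_\delta-S_n+\kappa_n)\psi_n\|_\infty\le\frac{(\operatorname{diam}X)^2\|\psi_n\|_2}{n}\to0.$$
So the range is dense for $\lambda>C$, and Lemma 2 proves the claim.

*Step 3: the contradiction.* Put $g_\delta(x)=\int f(x,y)\,h_\delta(x,dy)$. By hypothesis, $\max(g_\delta+A_\delta\psi)\ge0$ for all $\psi\in C^2(X)$. Lemma 1 gives a probability $\sigma_\delta$ on $X$ with
$$\int A_\delta\psi\,d\sigma_\delta=0\quad\text{for all }\psi\in C^2(X),\qquad\int g_\delta\,d\sigma_\delta\ge0. \tag{9}$$

Let $m_\delta=(q+\delta)\,dx$ on $X$. A homothety of ratio $1-t$ with centre in $X$ changes $\nu$ by at most $2dt$ in total variation norm. Hence $|\int L\psi(x,y)\,\nu(dx)|\le2d\|\psi\|_\infty$ for every $y$. Since $\pi_1$ is balanced,
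$$\int A_\delta\psi\,dm_\delta=O(\delta\|\psi\|_\infty),\qquad\int g_\delta\,dm_\delta=c+O(\delta), \tag{10}$$
with constants independent of $\delta$ and $\psi$.

Let $\delta\to0$ and put $\lambda=\sqrt\delta$. Choose $\psi_\delta\in C^2(X)$ with $\|\lambda\psi_\delta-A_\delta\psi_\delta-g_\delta\|_\infty\le\lambda$, and put $u_\delta=\lambda\psi_\delta$. Then $\|u_\delta\|_\infty\le\|f\|_\infty+\lambda$ and $\|A_\delta u_\delta\|_\infty=O(\lambda)$. From (9) and (10),
$$\int u_\delta\,d\sigma_\delta\ge-\lambda,\qquad\int u_\delta\,dm_\delta\to c. \tag{11}$$

Let $J(x,\cdot)$ be the law of $(1-t)x+ty$, where $y$ is uniform on $W$ and $t$, independently, has law $\rho$ conditioned on $[t_0,1]$. We have
$$L_t(u^2)(x,y)-2u(x)L_tu(x,y)=\frac{\big(u(x+t(y-x))-u(x)\big)^2}{t}$$
for $t>0$, and the left side is zero for $t=0$. Together with (8) and Jensen's inequality, this gives
$$A_\delta(u_\delta^2)-2u_\delta A_\delta u_\delta\ge\eta_2\,(Ju_\delta-u_\delta)^2,$$
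with $\eta_2>0$ independent of $\delta$. Integrating and using (9) and (10), we obtain
$$\int(Ju_\delta-u_\delta)^2\,d(\sigma_\delta+m_\delta)\to0. \tag{12}$$

Since $t_0>\varepsilon$, each $J(x,\cdot)$ is carried by $U$. It has a density that depends continuously on $x$ in $L^1$. Along a sequence $\delta\to0$, the functions $u_\delta$ converge weakly\* in $L^\infty(X)$ to some $u$. Then $Ju_\delta$ converges uniformly to the continuous function $v=Ju$. By (12), $u=v$ almost everywhere on $U$, and so $Jv=v$.

Two $J$-chains driven by the same pairs $(t,y)$ approach each other by a factor of at most $1-t_0$ at each step. Therefore $v$ is constant. By (11) and (12), this constant is both nonnegative and equal to $c<0$, a contradiction. □

The second ingredient represents an arbitrary additive criterion by a single Markov chain.

**Lemma 6** *Let $\mathcal C$ be an additive criterion. There is an acyclic Markov kernel $P$ on a standard Borel space, with invariant probability $\mu$, such that for every Borel set $E$:*

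(i) *$\int_Ef(P_Ey,y)\,d\mu\ge0$ for all $(X,f)\in\mathcal C$ and all Borel $y:E\to X$;*

(ii) *if $X\subseteq\mathbb R^d$ is nonempty, compact and convex, $g\in C(X\times X)$ and $\beta>\max_x\min_yg(x,y)$, then some Borel $y:E\to X$ satisfies $\int_Eg(P_Ey,y)\,d\mu\le\beta\mu(E)$.*

*Proof* Let $\Sigma=\prod_{k\ge1}\{1,\dots,k\}$, and let $\mathcal M$ be the compact space of probability measures on $\Sigma$. We impose countably many requirements on a pair $(p,\omega)\in\mathcal M\times\Sigma$. Each requirement receives its own coordinate $\omega(k)$.

- For each clopen set $C$ and each $n$, choose a coordinate $k\ge n$ and require $|\omega(k)/k-p(C)|\le1/k$.
- Consider a clopen set $C$, a finite nonempty $A\subseteq\mathbb Q^d$ with $d$ arbitrary, and a polynomial $g$ on $\mathbb R^d\times\mathbb R^d$ with rational coefficients. Choose $k\ge|A|$ so large that $C$ depends only on earlier coordinates. Fix a surjection $y:\Sigma\to A$ that depends only on $\omega(k)$, and write $x=\int y\,dp$. Require that $y(\omega)$ minimize $g(x,\cdot)$ over $A$ if $\omega\in C$, and that it minimize the distance to $x$ over $A$ otherwise.

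The set of pairs satisfying all the requirements is closed. For each $p$ a suitable $\omega$ exists, since its coordinates can be chosen one after another. The requirements of the first kind determine $p$ from $\omega$. Thus the admissible $\omega$ form a compact set $\Sigma_0$, with a continuous surjection $\omega\mapsto p_\omega$ onto $\mathcal M$.

For $(X,f)\in\mathcal C$ and locally constant $y:\Sigma\to X$, define
$$\Phi_{f,y}(\omega)=f\Big(\int y\,dp_\omega,\ y(\omega)\Big),\qquad\omega\in\Sigma_0.$$
We show that every convex combination $\sum_iw_i\Phi_{f_i,y_i}$ is nonnegative somewhere. Partition $\Sigma$ into nonempty clopen sets $C_1,\dots,C_N$ on which all the $y_i$ are constant. On the unit simplex of $\mathbb R^N$ put $T_iz=\sum_lz_l\,y_i(C_l)$.

The problem $\sum_iw_if_i(T_iz,T_iz')$ is solvable. For rational weights this follows from Definition 1, and for arbitrary weights from a limit. Let $z$ be a solution, and choose $\omega\in\Sigma_0$ with $p_\omega(C_l)=z_l$ for all $l$. Testing $z$ against the vertex that corresponds to the set containing $\omega$ gives $\sum_iw_i\Phi_{f_i,y_i}(\omega)\ge0$.

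Lemma 1 now gives a probability $\mu$ on $\Sigma_0$ with $\int\Phi_{f,y}\,d\mu\ge0$ for all $f$ and $y$. Put $P(\omega,\cdot)=p_\omega$ on $\Sigma_0$, and $P(\omega,\cdot)=\mu$ elsewhere. Applying the inequality to the linear problems $\pm(y-x)$ on $[0,1]$ and to indicators of clopen sets gives $\mu P=\mu$. Thus $P$ is a contraction on $L^1(\mu)$, and approximation yields
$$\int f(Py,y)\,d\mu\ge0\quad\text{for all }(X,f)\in\mathcal C\text{ and all Borel }y:\Sigma\to X. \tag{13}$$

To prove (i), fix $x_*\in X$ and put $x(a)=P_Ey(a)+(1-P_E(a,E))x_*$. Extend $y$ by setting $y=x$ outside $E$. Then $Py=x$ everywhere. Since $f$ vanishes on the diagonal, (13) reduces to (i).

To prove (ii), we may assume that $\mu(E)>0$ and, after an affine change of coordinates, that $X$ is a convex body. Choose clopen sets $C_n$ with $\mu(C_n\triangle E)\to0$. Choose finite $1/n$-dense sets $A_n\subseteq X\cap\mathbb Q^d$, and rational polynomials $g_n\to g$ uniformly on $X\times X$. The maps $y_n$ attached to $(C_n,A_n,g_n)$ satisfy
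$$\limsup_n\int_Eg(Py_n,y_n)\,d\mu<\beta\mu(E),\qquad e_n:=\int_{\Sigma\setminus E}|y_n-Py_n|\,d\mu\to0.$$
Let $\tau$ be the first positive time in $E$. Telescoping $y_n(\omega_1)-y_n(\omega_{\tau\wedge k})$ gives
$$\int_E|Py_n-P_Ey_n|\,d\mu\le ke_n+\operatorname{diam}X\cdot\Pr(\omega_0\in E,\ \tau>k).$$
Let $n\to\infty$ and then $k\to\infty$. The left side tends to zero, so $y_n$ satisfies (ii) for large $n$.

It remains to obtain acyclicity. Apply (ii) with $E=\Sigma$, with $X$ the unit simplex of $\mathbb R^K$ with vertices $v_1,\dots,v_K$, and with
$$g(x,y)=\min_j\Big(\big\|y-\tfrac12(x+v_j)\big\|_1+x_j\Big).$$
Here $\max_x\min_yg\le1/K$, so some $y$ satisfies $\int g(Py,y)\,d\mu\le2/K$. Put $x=Py$, and let $j(a)$ be the least minimizing index at $a$. Put $v(a)=v_{j(a)}$ and $w=y-\frac12(x+v)$.

With $R=\sum_{n\ge1}2^{-n}P^n$ we have $x=R(v+2w)$. Therefore
$$\int R(a,\{a\})\,\mu(da)\le\int(Rv)(a)_{j(a)}\,\mu(da)\le\int\big(x(a)_{j(a)}+2\|w(a)\|_1\big)\,\mu(da)\le\frac4K .$$
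As $K$ is arbitrary, the set $\mathcal N=\{a:G(a,a)>0\}$ is null. Restrict the chain to the absorbing set $\{a\notin\mathcal N:P^n(a,\mathcal N)=0\text{ for all }n\}$, which has full measure. □

We can now prove the main result.

**Theorem 7** *Every additive criterion is contained in $\mathcal K_\rho$ for some probability measure $\rho$ on $[0,1]$. If $\rho\ne\rho'$, no additive criterion contains both $\mathcal K_\rho$ and $\mathcal K_{\rho'}$. Consequently, $\rho\mapsto\mathcal K_\rho$ is a bijection from the probability measures on $[0,1]$ onto the maximal additive criteria.*

*Proof* Let $\mathcal C$ be an additive criterion. Take the chain of Lemma 6 and the measures $\rho_a$ of Section 2. For any Borel set $B$, summing over the sets $E_n(a)$ shows that both conclusions of Lemma 6 hold with $(B,Q_n)$ in place of $(E,P_E)$.

*Case 1: the set $B=\{a:\rho_a=\delta_0\}$ has positive measure.* Let $(X,f)\in\mathcal C$, and let $x_0=\sum_j\lambda_jy_j$ be a convex combination in $X$. Define a random map $y:B\to X$ by giving each cell of $\mathcal P_N$, independently, the value $y_j$ with probability $\lambda_j$. Averaging over these choices gives
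$$\mathbb E\int_Bf(x_0,y)\,d\mu=\mu(B)\sum_j\lambda_jf(x_0,y_j)$$
and
$$\mathbb E\int_B|Q_ny-x_0|^2\,d\mu\le(\operatorname{diam}X)^2\int_B\sum_{C\in\mathcal P_N}Q_n(a,C)^2\,\mu(da).$$
As $N\to\infty$, the last integral converges to the one in Lemma 4(i), which tends to zero as $n\to\infty$. We always have $\int_Bf(Q_ny,y)\,d\mu\ge0$. Uniform continuity of $f$ therefore gives $\sum_j\lambda_jf(x_0,y_j)\ge0$. Hence $\mathcal C\subseteq\mathcal K_{\delta_0}$.

*Case 2: $\rho_a\ne\delta_0$ almost everywhere.* Give the probability measures on $[0,1]$ the weak topology. The support of the distribution of $a\mapsto\rho_a$ contains some $\rho\ne\delta_0$. We claim that $\mathcal C\subseteq\mathcal K_\rho$.

Otherwise Theorem 5 gives $(X,f)\in\mathcal C$ and a polynomial $\psi$ such that $g=f+L_\rho\psi$ is not solvable. Then $\max_x\min_yg<-2\gamma$ for some $\gamma>0$. By the choice of $\rho$, the set
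$$B=\{a:\|L_{\rho_a}\psi-L_\rho\psi\|_\infty<\gamma\}$$
has positive measure. Lemma 6(ii) gives maps $y_n:B\to X$ with
$$\int_Bg(Q_ny_n,y_n)\,d\mu\le-2\gamma\mu(B).$$
On the other hand, Lemma 6(i) and Lemma 4(ii) give
$$\int_Bg(Q_ny_n,y_n)\,d\mu\ \ge\ \int_BL_{\rho_a}\psi\big(Q_ny_n(a),y_n(a)\big)\,\mu(da)-\gamma\mu(B)\ =\ -\gamma\mu(B)+o(1).$$
This contradiction proves the first assertion.

Now let $\rho\ne\rho'$, and let $r\ge2$ be the least integer for which their moments of order $r-1$ differ. By (7), a suitable multiple $\psi$ of $x^r$ satisfies $L_\rho\psi+L_{\rho'}(-\psi)=-(y-x)^r$. An additive criterion containing both classes would therefore contain
$$\tfrac12(y-x)-(y-x)^r\quad\text{on }[0,1].$$
This bifunction is negative at $(0,1)$, and at $(x,x-s)$ for every $x>0$ and small $s>0$. It is not solvable, which proves the second assertion. The last assertion follows from the first two, since each $\mathcal K_\rho$ is an additive criterion. □

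**Remark 1** The class $\mathcal K_{\delta_1}$ consists exactly of the cyclically antimonotone problems. Summing $f(x,y)\ge\psi(y)-\psi(x)-\varepsilon$ around a cycle and letting $\varepsilon\to0$ gives (2). Conversely, (2) is preserved when $\psi(y)-\psi(x)$ is added to $f$, so Theorem 5 applies.

## 4 Coupled equilibrium problems

Theorem 7 also decides when a single problem can safely be used as a component of larger models. Call $(X,f)$ *stably solvable* if
$$\sum_{i=1}^mf(T_iz,T_iz')+\langle c,z'-z\rangle \tag{14}$$
is solvable on $Z$ for every nonempty finite dimensional compact convex $Z$, every $m\ge0$, all affine maps $T_i:Z\to X$ and every vector $c$. A typical instance consists of $m$ copies of the problem, with a shared convex constraint $Z\subseteq X^m$ and linear prices.

**Theorem 8** *A problem is stably solvable if and only if it belongs to some $\mathcal K_\rho$. Suppose moreover that $X$ is a convex body and $f\in C^1(X\times X)$, and put $F(x)=\nabla_yf(x,x)$. Then:*

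(i) *$f\in\mathcal K_{\delta_0}$ if and only if $f(x,y)\ge\langle F(x),y-x\rangle$ for all $x,y\in X$;*

(ii) *for $\rho\ne\delta_0$, $f\in\mathcal K_\rho$ if and only if $F=\nabla\varphi$ for some $\varphi\in C^1(X)$ and $f\ge L_\rho\varphi$.*

*Proof* The problems (14) form the smallest class that contains $f$ and satisfies (b)–(d) of Definition 1. The first assertion therefore follows from Theorem 7.

(i) The inequality clearly implies (1). Conversely, for interior $x$ and small $s>0$, condition (1) gives $sf(x,y)+f(x,x-s(y-x))\ge0$. Divide by $s$, let $s\to0$, and extend to boundary points by continuity.

(ii) Sufficiency follows by approximating $\varphi$ in $C^1(X)$ by polynomials. For necessity, take $W$, $\chi$ and $t_0$ as in the proof of Theorem 5. Choose polynomials $\psi_n$ with $f\ge L_\rho\psi_n-1/n$ and $\min_X\psi_n=0$. Then $L_\rho\psi_n\le C$ for a constant $C$.

We first show that $(\psi_n)$ is bounded in $L^1$ near each interior point $z$. Let the ball of radius $R$ about $z$ lie in $X$, and let $x_n$ minimize $v_n=\psi_n+K|\cdot-z|^2$. Since $L_\rho(|\cdot-z|^2)(x,z)\le-|x-z|^2$, property (L1) gives $K|x_n-z|^2\le C$. Fix $K$ so large that $|x_n-z|\le t_0R/2$. Then $v_n(x_n)\le K(\operatorname{diam}X)^2$, and for all $y\in X$,
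$$\int_{[t_0,1]}\big[v_n(x_n+t(y-x_n))-v_n(x_n)\big]\rho(dt)\le L_\rho v_n(x_n,y)\le C'.$$
The integrand is nonnegative. For $t\ge t_0$, the set $x_n+t(X-x_n)$ contains the ball of radius $t_0R/2$ about $z$. Integration in $y$ bounds the integral of $\psi_n$ over that ball, uniformly in $n$.

For $0<\varepsilon<1$ put $T_wx=(1-\varepsilon)x+\varepsilon w$ and
$$\psi_n^\varepsilon(x)=\int\psi_n(T_wx)\chi(w)\,dw,\qquad f^\varepsilon(x,y)=\int f(T_wx,T_wy)\chi(w)\,dw.$$
The points $T_wx$ lie in a compact subset of the interior of $X$. So for fixed $\varepsilon$ the sequence $(\psi_n^\varepsilon)$ is bounded in $C^2(X)$. A subsequence converges in $C^1(X)$ to some $\varphi_\varepsilon$, and $f^\varepsilon\ge L_\rho\varphi_\varepsilon$ by (L2).

For interior $x$, both sides vanish at $y=x$ and are differentiable in $y$ there. Hence $\nabla\varphi_\varepsilon(x)=\nabla_yf^\varepsilon(x,x)$, which converges uniformly to $F(x)$ as $\varepsilon\to0$. After constants are subtracted, $\varphi_\varepsilon$ converges in $C^1(X)$ to the required $\varphi$. □

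A single member can thus confine a whole criterion to one of the two classical ones. Recall that $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$.

**Corollary 9** *Let $\mathcal C$ be an additive criterion, and let $(X,f)\in\mathcal C$ with $X$ a convex body and $f\in C^1(X\times X)$.*

(i) *If $x\mapsto\nabla_yf(x,x)$ is not a gradient, then every member of $\mathcal C$ is diagonally convex.*

(ii) *If $f$ is monotone and not diagonally convex, then $f(x,y)=\varphi(y)-\varphi(x)$ for some $\varphi$, and every member of $\mathcal C$ is cyclically antimonotone.*

*In particular, a monotone $C^1$ problem on a convex body is stably solvable if and only if it is diagonally convex or has the form $\varphi(y)-\varphi(x)$.*

*Proof* Choose $\rho$ with $\mathcal C\subseteq\mathcal K_\rho$. In case (i), Theorem 8 forces $\rho=\delta_0$.

In case (ii) we have $\rho\ne\delta_0$. Thus $f\ge L_\rho\varphi$ with $\nabla\varphi=F$, and monotonicity gives
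$$L_\rho\varphi(x,y)+L_\rho\varphi(y,x)\le0. \tag{15}$$
The function $\varphi$ is not convex, since otherwise $f\ge L_\rho\varphi\ge L_0\varphi$ and $f$ would be diagonally convex. Hence there is a segment $[x,y]$ on whose relative interior $\varphi$ lies strictly above its chord.

For these endpoints, $L_t\varphi(x,y)+L_t\varphi(y,x)$ is positive for $0<t<1$ and nonnegative for $t\in\{0,1\}$. By (15), $\rho$ is carried by $\{0,1\}$. If $\rho(\{0\})>0$, then (15) says that $\nabla\varphi$ is monotone, which is impossible. Hence $\rho=\delta_1$, and Remark 1 applies. Finally, $f(x,y)\ge\varphi(y)-\varphi(x)$ for all $x,y$, and monotonicity forces equality. □

For example, no additive criterion covers both a variational inequality with a $C^1$ operator that is not a gradient and the minimization of a nonconvex $C^1$ function, each posed on a convex body.

The last application concerns games. Let player $i$ choose $x_i$ in a convex body $X_i$ and pay $c_i(x)$, where $c_i\in C^1(X)$ and $X=\prod_iX_i$. The bifunction of Nikaidô and Isoda (1955) is
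$$f(x,y)=\sum_i\big[c_i(y_i,x_{-i})-c_i(x)\big]. \tag{16}$$
Its solutions on a shared constraint set are the normalized equilibria of Rosen (1965), with equal weights. They exist when each cost is convex in the player's own variable. The next result is a converse.

**Corollary 10** *The problem (16) is stably solvable if and only if one of the following holds:*

(i) *each $c_i$ is convex in $x_i$;*

(ii) *each cost has the form $c_i(x)=\varphi_i(x_i)+d_i(x_{-i})$, so that there is no strategic interaction.*

*Proof* In case (i), $f$ is convex in $y$. In case (ii), $f(x,y)=\sum_i[\varphi_i(y_i)-\varphi_i(x_i)]$. Both are stably solvable.

Conversely, let $f$ belong to an additive criterion, and suppose that $c_i(\cdot,x_{-i})$ is not convex for some $i$ and some $x_{-i}$. The restriction of $f$ to this slice belongs to the same criterion. It is monotone and not diagonally convex. By Corollary 9 and Remark 1, $f\in\mathcal K_{\delta_1}$.

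Theorem 8 gives $\varphi$ with $\nabla_j\varphi=\nabla_jc_j$ for all $j$ and $f(x,y)\ge\varphi(y)-\varphi(x)$. In particular, $c_j-\varphi$ does not depend on $x_j$. Let $y$ differ from $x$ only in two blocks $j$ and $k$, and suppress the other variables. The inequality becomes
$$\varphi(y_j,x_k)+\varphi(x_j,y_k)-\varphi(x_j,x_k)-\varphi(y_j,y_k)\ge0.$$
Exchanging $x_j$ and $y_j$ reverses the sign of the left side, so it vanishes. Thus $\varphi(x)=\sum_j\varphi_j(x_j)$, which gives (ii). □

## 5 Conclusions

For continuous bifunctions that vanish on the diagonal, on finite dimensional compact convex sets, the maximal additive existence criteria form a single family indexed by the probability measures on $[0,1]$. Diagonal convexity and cyclic antimonotonicity correspond to the point masses at the two endpoints. Apart from diagonal convexity, every member of the family obtains its solutions as limits of minimizers of potentials.

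The classification does not cover criteria that fail to be additive, such as those based on quasiconvexity or on the finite solvability property. The proof uses the linear problems to make the Markov chain stationary, and the equality $f(x,x)=0$ to pass to induced chains. We do not know the maximal criteria when the linear problems are not required, or when only $f(x,x)\ge0$ is assumed.
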